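\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage{a4wide}

\newcommand{\Gr}{{\rm gph\,}}
\newcommand{\co}{{\rm conv\,}}
\newcommand{\cl}{{\rm cl\,}}
\newcommand{\Span}{{\rm span\,}}
\newcommand{\rank}{{\rm rank\,}}
\newcommand{\argmin}{\mathop{\rm arg\,min}}
\newcommand{\argmax}{\mathop{\rm arg\,max}}
\newcommand{\yb}{\bar y}
\newcommand{\zb}{\bar z}
\newcommand{\vb}{\bar v}
\newcommand{\db}{\bar d}
\newcommand{\yba}{\bar y^\ast}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{{\cal B}}
\newcommand{\D}{{\cal D}}
\newcommand{\E}{{\cal E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skalp}[1]{\langle #1\rangle}
\newcommand{\mv}{\,\vert\,}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
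\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{The sharpest first-order necessary optimality condition for mathematical programs with equilibrium constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which derivatives can occur at a local minimizer of a mathematical program with equilibrium constraints (MPEC) with differentiable data, assuming only metric subregularity of the lower level inequalities. They are exactly those for which an explicit mapping into a sphere is null-homotopic. This condition needs neither 2-nondegeneracy nor a constraint qualification for the MPEC. It is decidable, and it implies every other first-order necessary condition that is valid for differentiable data. For monotone lower level problems without coupling constraints, and for constraints of rank deficiency one, we bring it into an elementary form and show that it is also the sharpest condition for continuously differentiable data.
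\end{abstract}

\section{Introduction}
Our subject is the {\em mathematical program with equilibrium constraints}
\begin{eqnarray*}
{\rm (MPEC)}\qquad\min_{z}&&F(z)\\
\mbox{s.t.}&&0\in \phi(z)+\widehat N_\Gamma(\psi(z)),\\
&&G(z)\leq 0,
\end{eqnarray*}
with data $F:\R^n\to\R$, $\phi,\psi:\R^n\to\R^m$ and $G:\R^n\to\R^p$. The set $\Gamma:=\{y\mv g(y)\leq0\}$ is given by a twice continuously differentiable mapping $g:\R^m\to\R^q$, and $\widehat N_\Gamma$ is its regular normal cone. We speak of the {\em standard form} if $z=(x,y)$ and $\psi(x,y)=y$. The choice $\Gamma=\R^l_+\times\R^{m-l}$ gives the {\em mathematical program with complementarity constraints} (MPCC), equality constraints included.

Necessary optimality conditions for these problems have been sharpened many times. Mordukhovich (M-) stationarity \cite{YeYe,Ye05} was followed by extended M-stationarity \cite{Gfr14}, ${\cal Q}_M$-stationarity \cite{BeGfr17}, linearized M-stationarity \cite{Gfr19} and the conditions of Harder \cite{Har21}; see \cite{BYYZ26,WaBi26} for recent directional and piecewise variants. The case of non-unique lower level multipliers is particularly difficult. For it, Gfrerer and Ye found a constraint qualification that can be checked from the derivatives at the reference point \cite{GfrYe17}. They then derived a condition sharper than M-stationarity, under a constraint qualification and the 2-nondegeneracy of $g$ \cite{GfrYe20}.

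Taken together, such a pair of results says that at a local minimizer either the qualification fails or the stationarity condition holds. It is a test which rules out local optimality by looking at derivatives at one point. Weaker qualifications and sharper stationarity conditions both improve the test, and one would like to know where this process ends: {\em which derivatives actually occur at local minimizers?} For nonlinear programs the answer is the Fritz John condition. By a theorem of Halkin \cite{Hal74}, it is valid as soon as the data are continuous near the minimizer and differentiable at it. To our knowledge the question has not been answered for (MPEC), or even for (MPCC).

We answer it in Halkin's class of data, under the sole assumption that the system $g(y)\leq0$ is metrically subregular. Let $\D$ be the open convex cone of directions along which the objective and all active inequalities strictly decrease to first order. Let $\Psi$ be the residual of the linearized equilibrium constraint. Our main result (Theorem \ref{ThMain}) is that given derivatives occur at a local minimizer if and only if the mapping
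\[\frac{\Psi}{\norm{\Psi}}:\ \{d\in\D\mv\Psi(d)\neq0\}\longrightarrow S^{m-1}\]
is homotopic to a constant. We call this property {\em H-stationarity}, and we also prove the following.
\begin{itemize}
\item It is decidable (Theorem \ref{ThDecide}).
\item It has an elementary form for monotone lower level problems without coupling constraints, and for constraints of rank deficiency at most one (Theorems \ref{ThMonotone} and \ref{ThRank}).
\item It reduces to B-stationarity under the constraint qualification of \cite{GfrYe17} with a Mangasarian-Fromovitz condition on $G$, and for (MPCC) it implies the Fritz John forms of M-stationarity (Theorem \ref{ThGY} and Proposition \ref{PropMPCC}). It can exclude points at which every direction carries a nonzero abnormal multiplier (Example \ref{ExMain}).
\item Deciding it is PSPACE-complete already for (MPCC) with rank deficiency one. Hence no multiplier rule of the customary type is equivalent to it, unless the polynomial hierarchy collapses (Theorem \ref{ThPSPACE}).
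\end{itemize}

The necessity of H-stationarity applies in particular to the setting of \cite{GfrYe20}, that is, to the standard form with continuously differentiable data. The general converse produces data that are differentiable but possibly not continuously differentiable, and it modifies $\psi$ by terms of higher order. Within the setting of \cite{GfrYe20} we prove the converse for the two classes in Theorems \ref{ThMonotone} and \ref{ThRank}, and we do not claim it beyond them. The first class contains the bilevel programs with a convex lower level problem over $\Gamma$ and upper level constraints on $x$ alone.

Several of our tools have a long history. Multiplier rules were derived from Brouwer's theorem by Halkin \cite{Hal74} and Sussmann \cite{Sus08}, and for (MPCC) from the Poincar\'e-Miranda theorem by Harder \cite{Har21}. Proving a condition best possible by constructing data with prescribed derivatives goes back to Gould and Tolle \cite{GoTo71}. The degree of the natural residual is a standard tool for variational inequalities \cite{FaPa03,LuPaRa96}. The relation between robust zeros and extensions of sphere-valued mappings is classical, and its algorithmic side was developed by Franek and Kr\v c\'al \cite{FrKr15}. They show that robust solvability of equations is undecidable in general. Our criterion is decidable because $\D$ is convex, which turns the extension problem into a homotopy problem.

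Section 2 collects background material. Section 3 linearizes the equilibrium constraint. In Section 4 we define H-stationarity and prepare the construction of problems with prescribed derivatives. Section 5 contains the main theorem and its explicit forms, and Section 6 compares them with known conditions.

We write $\B$ for the closed Euclidean unit ball, $\B(z;\rho)$ for the closed ball with center $z$ and radius $\rho$, $S^{k-1}$ for the unit sphere of $\R^k$ and $e_j$ for the $j$th unit vector. The convex hull, closure, linear hull and polar cone of $\Omega$ are $\co\Omega$, $\cl\Omega$, $\Span\Omega$ and $\Omega^\circ$. The metric projection onto $\Omega$ is $\Pi_\Omega$, and ${\rm d}(\cdot,\Omega)$ is the distance to $\Omega$. For $\alpha\in\R$ we put $\alpha^\pm:=\max\{\pm\alpha,0\}$.

\section{Preliminaries from variational analysis and topology}
For the notions of variational analysis we follow \cite{RoWe98}.

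\begin{definition}[Tangent and normal cones]
Let $\zb\in\Omega\subseteq\R^k$. The {\em tangent cone} $T_\Omega(\zb)$ consists of all limits of sequences $(z_j-\zb)/t_j$ with $z_j\in\Omega$ and $t_j\downarrow0$. The {\em regular normal cone} is $\widehat N_\Omega(\zb):=T_\Omega(\zb)^\circ$; it is empty at points outside $\Omega$. The {\em limiting normal cone} $N_\Omega(\zb)$ consists of all limits of sequences $z_j^*\in\widehat N_\Omega(z_j)$ with $z_j\to\zb$.
\end{definition}

\begin{definition}[MSCQ]
The system $g(y)\leq0$ satisfies the {\em metric subregularity constraint qualification} (MSCQ) at $\yb\in\Gamma$ if there is $\kappa>0$ with ${\rm d}(y,\Gamma)\leq\kappa\,{\rm d}(g(y),\R^q_-)$ for all $y$ near $\yb$.
\end{definition}

\begin{definition}[Null-homotopy]
A continuous mapping into $S^{m-1}$ is {\em null-homotopic} if it is homotopic to a constant mapping. A mapping with empty domain is regarded as null-homotopic.
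\end{definition}

Every continuous mapping from a convex set into $S^{m-1}$ is null-homotopic, whereas the identity of $S^{m-1}$ is not. If two mappings into $\R^m\setminus\{0\}$ nowhere point in opposite directions, then their normalizations are homotopic. We use Brouwer's fixed point theorem and the basic properties of the Brouwer degree without further comment, cf. \cite[Section 2.1]{FaPa03}.

For semialgebraic sets we refer to \cite{BPR06}. They have finitely many connected components, and these are path connected. A compact semialgebraic set can be triangulated compatibly with finitely many given semialgebraic subsets. For sets defined over $\mathbb Q$, both quantifier elimination and triangulation can be carried out by algorithms.

Let $\Diamond$ denote the boundary complex of $\co\{\pm e_1,\ldots,\pm e_m\}$. Its simplices are spanned by the sets of vertices which contain no antipodal pair, and radial projection identifies it with $S^{m-1}$. The next lemma is a combinatorial approximation of the kind used in \cite{FrKr15}.

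\begin{lemma}\label{LemModel}
Let $\D=\{d\in\R^n\mv c_i^Td<0,\ i\in I\}$ with $I$ finite and nonempty. Let $\Psi:\R^n\to\R^m$ be continuous, positively homogeneous and semialgebraic, and put $U:=\{d\in\D\mv\Psi(d)\neq0\}$. Then there are a finite simplicial complex $X$, a homeomorphism $\iota$ of $X$ onto a deformation retract of $U$, and a simplicial mapping $f:X\to\Diamond$ with $f^T(\Psi\circ\iota)>0$ on $X$. If $\D$ and $\Psi$ are defined over $\mathbb Q$, then $X$ and $f$ can be computed.
\end{lemma}
\begin{proof}
The set $U$ deformation retracts radially onto $U\cap S^{n-1}$. Choose a triangulation $\iota:Y\to S^{n-1}$ such that every function $c_i^T\iota$ and $\Psi_j\circ\iota$ has constant sign on every open simplex. The closed set $Y_0:=\iota^{-1}(S^{n-1}\setminus U)$ is then a subcomplex. Let $X$ be the subcomplex of the barycentric subdivision of $Y$ spanned by the barycenters $b_\sigma$ of the simplices $\sigma\notin Y_0$. It is a deformation retract of $Y\setminus Y_0$, cf. \cite[Lemma 70.1]{Mun84}.

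For each $\sigma\notin Y_0$ choose $f(b_\sigma)\in\{\pm e_1,\ldots,\pm e_m\}$ with $f(b_\sigma)^T(\Psi\circ\iota)>0$ on the open simplex $\sigma$. By continuity and the constancy of signs, this inequality also holds on every open simplex having $\sigma$ as a face. A simplex of $X$ has vertices $b_{\sigma_0},\ldots,b_{\sigma_k}$ with $\sigma_0\subset\dots\subset\sigma_k$, and its relative interior lies in the open simplex $\sigma_k$. There, all the vectors $f(b_{\sigma_i})$ have a positive inner product with $\Psi\circ\iota$. In particular no two of them are antipodal. Thus $f$ extends to a simplicial mapping with the required property. All steps are effective.
\end{proof}

\begin{theorem}[Filakovsk\'y and Vok\v r\'\i nek \cite{FiVo20}]\label{ThFV}
There is an algorithm which, given finite simplicial complexes $X$ and $Y$ with $Y$ simply connected, decides whether two given simplicial mappings from $X$ to $Y$ are homotopic.
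\end{theorem}
\noindent There is no restriction on the dimension of $X$. Since $Y$ is simply connected, it does not matter whether the homotopies are required to preserve base points.

\section{Linearization of the equilibrium constraint}
Let $\zb$ be feasible for (MPEC), and put
\[\yb:=\psi(\zb),\qquad\yba:=-\phi(\zb),\qquad P(z):=(\psi(z),-\phi(z)).\]
The equilibrium constraint then reads $P(z)\in\Gr\widehat N_\Gamma$. The following assumption is in force for the rest of the paper.

\begin{assumption}\label{Ass1}
\begin{enumerate}
\item[(i)] The data $F,G,\phi,\psi$ are continuous near $\zb$ and Fr\'echet differentiable at $\zb$.
\item[(ii)] The system $g(y)\leq0$ satisfies MSCQ at $\yb$.
\end{enumerate}
\end{assumption}

Derivatives written without an argument are taken at $\zb$, or at $\yb$ in the case of $g$. The critical cone and the multiplier set of the lower level are
\[K:=\{v\mv\nabla g\,v\in T_{\R^q_-}(g(\yb)),\ \skalp{\yba,v}=0\},\qquad
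\Lambda:=\{\lambda\in N_{\R^q_-}(g(\yb))\mv\nabla g^T\lambda=\yba\}.\]
Let $\E$ be the finite set of extreme points of $\Lambda$. For $v\in K$ we put
\[Q_\lambda:=\nabla^2(\lambda^Tg)(\yb),\qquad\Lambda(v):=\argmax_{\lambda\in\Lambda}v^TQ_\lambda v,\qquad\E(v):=\E\cap\Lambda(v).\]
Finally, let $T:=T_{\Gr\widehat N_\Gamma}(\yb,\yba)$ and $T(v):=\{v^*\mv(v,v^*)\in T\}$.

\begin{theorem}[{\cite[Theorems 3 and 4]{GfrYe17}, \cite[Proposition 4.3]{GfrMo15}}]\label{ThKnown}
Under Assumption \ref{Ass1}(ii) the following statements hold.
\begin{enumerate}
\item[(i)] There is $\kappa>0$ such that, for all $y\in\Gamma$ near $\yb$, every $y^*\in\widehat N_\Gamma(y)$ has the form $\nabla g(y)^T\lambda$ with $\lambda\in N_{\R^q_-}(g(y))$ and $\norm\lambda\leq\kappa\norm{y^*}$.
\item[(ii)] $\Lambda(v)\neq\emptyset$ for all $v\in K$, and
\[T=\{(v,Q_\lambda v+z^*)\mv v\in K,\ \lambda\in\Lambda(v),\ z^*\in N_K(v)\}.\]
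\end{enumerate}
\end{theorem}

Since $\Lambda$ contains no line, $\E(v)$ is nonempty for $v\in K$, and it is the set of maximizers of $v^TQ_\lambda v$ over $\E$. We call $r>0$ {\em admissible} if $r\norm{Q_\lambda}\leq\frac12$ for all $\lambda\in\E$. For such $r$ we define
\begin{equation}\label{EqJ}
\theta(v):=\tfrac12\max_{\lambda\in\E}v^TQ_\lambda v,\qquad J(s):=J_r(s):=\argmin_{v\in K}\Big\{\tfrac12\norm{v-s}^2+r\theta(v)\Big\}.
\end{equation}
The objective is a maximum of finitely many strongly convex quadratic functions. Hence $J$ is single-valued, positively homogeneous and semialgebraic.

\begin{lemma}\label{LemJ}
We have $(v,v^*)\in T$ if and only if $v=J(v+rv^*)$. Any two elements $(v_1,v_1^*),(v_2,v_2^*)$ of $T$ satisfy
\begin{equation}\label{EqHypo}
\skalp{v_2^*-v_1^*,v_2-v_1}\geq\min_{\lambda\in\E(v_1)\cup\E(v_2)}(v_2-v_1)^TQ_\lambda(v_2-v_1).
\end{equation}
The mapping $J$ is Lipschitz continuous with constant $2$, and $J_r(s)$ is jointly continuous in $(r,s)$.
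\end{lemma}
\begin{proof}
Let $v=J(v+rv^*)$. The optimality condition for \eqref{EqJ} gives
\begin{equation}\label{EqRepr}
v^*=Q_\lambda v+z^*\quad\mbox{with }\lambda\in\co\E(v),\ z^*\in N_K(v),
\end{equation}
and so $(v,v^*)\in T$. Conversely, let $v^*=Q_\lambda v+z^*$ as in Theorem \ref{ThKnown}(ii), and put $s:=v+rv^*$. On $K$ the function $\theta$ majorizes $v'\mapsto\frac12v'^TQ_\lambda v'$, with equality at $v$. The directional derivative of the objective in \eqref{EqJ} at $v$ in a direction $h\in T_K(v)$ is therefore at least $\skalp{v-s+rQ_\lambda v,h}=-r\skalp{z^*,h}\geq0$. Convexity yields $v=J(s)$.

Now represent $v_1^*$ as in \eqref{EqRepr} and put $h:=v_2-v_1$. Then
\[\theta(v_2)\geq\tfrac12v_2^TQ_\lambda v_2=\theta(v_1)+\skalp{Q_\lambda v_1,h}+\tfrac12h^TQ_\lambda h\geq\theta(v_1)+\skalp{v_1^*,h}+\tfrac12h^TQ_\lambda h.\]
Adding the same inequality with the two points interchanged proves \eqref{EqHypo}. For $s_i:=v_i+rv_i^*$ it follows that $\skalp{s_2-s_1,h}\geq\frac12\norm h^2$, which gives the Lipschitz constant. Finally, if $v=J_r(s)$ and $v^*=(s-v)/r$, then $v=J_{r'}(v+r'v^*)$ for every admissible $r'$. Hence $\norm{J_{r'}(s)-J_r(s)}\leq2|r'-r|\,\norm{v^*}$.
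\end{proof}

In particular, $s\mapsto(J(s),(s-J(s))/r)$ is a homeomorphism of $\R^m$ onto $T$. The next proposition identifies $J$ as the derivative of the projection onto $\Gamma$. Its first part is a familiar consequence of prox-regularity \cite{PRT00}; we include the short proof.

\begin{proposition}\label{PropProj}
For all sufficiently small $r>0$, the projection $\Pi_\Gamma$ is single-valued and Lipschitz continuous near $\bar s:=\yb+r\yba$. For $(y,y^*)$ near $(\yb,\yba)$ we have
\begin{equation}\label{EqProjChar}
y^*\in\widehat N_\Gamma(y)\ \Longleftrightarrow\ y=\Pi_\Gamma(y+ry^*).
\end{equation}
Moreover, $\Pi_\Gamma(\bar s+s)=\yb+J(s)+o(\norm s)$.
\end{proposition}
\begin{proof}
By Theorem \ref{ThKnown}(i) and Taylor's formula there are $c,\rho>0$ such that
\[\skalp{y^*,y'-y}\leq c\norm{y^*}\,\norm{y'-y}^2\quad\mbox{for all }y,y'\in\Gamma\cap\B(\yb;\rho),\ y^*\in\widehat N_\Gamma(y).\]
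Put $\beta:=\norm\yba+1$, and let $r$ be admissible with $2r\beta\leq\rho$ and $4cr\beta\leq1$. Let $W$ be the intersection of $\Gr\widehat N_\Gamma$ with $\B(\yb;\rho)\times\beta\B$. For $(y_i,y_i^*)\in W$ and $s_i:=y_i+ry_i^*$ we obtain $\skalp{s_2-s_1,y_2-y_1}\geq\frac12\norm{y_2-y_1}^2$, and hence $\norm{y_2-y_1}\leq2\norm{s_2-s_1}$. If $s\in\B(\yb;r\beta)$ and $y$ is a point of $\Gamma$ nearest to $s$, then $(y,(s-y)/r)\in W$. Since $\bar s$ is an interior point of $\B(\yb;r\beta)$, the first two assertions follow.

Let $t_k\downarrow0$ and $s_k\to s$. The quotients $(\Pi_\Gamma(\bar s+t_ks_k)-\yb)/t_k$ are bounded, and each of their cluster points $v$ satisfies $(v,(s-v)/r)\in T$. By Lemma \ref{LemJ} they converge to $J(s)$. Together with the continuity and homogeneity of $J$ this proves the expansion.
\end{proof}

We define the residual of the equilibrium constraint and its linearization by
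\begin{equation}\label{EqPsi}
R(z):=\psi(z)-\Pi_\Gamma\big(\psi(z)-r\phi(z)\big),\qquad\Psi(d):=\nabla\psi\,d-J\big(\nabla\psi\,d-r\nabla\phi\,d\big).
\end{equation}
The mapping $\Psi$ is Lipschitz continuous, positively homogeneous and semialgebraic, and $\Psi(d)=0$ if and only if $\nabla Pd\in T$. For small $r$, Proposition \ref{PropProj} shows that $R$ is continuous near $\zb$, that its zeros near $\zb$ are the solutions of the equilibrium constraint, and that
\begin{equation}\label{EqExpansion}
R(\zb+d)=\Psi(d)+o(\norm d).
\end{equation}

\section{H-stationarity and problems with prescribed derivatives}
Put $I:=\{0\}\cup\{i\mv G_i(\zb)=0\}$, $c_0:=\nabla F$ and $c_i:=\nabla G_i$. The cone of strict descent directions, and the part of it which satisfies the linearized equilibrium constraint, are
\[\D:=\{d\in\R^n\mv c_i^Td<0,\ i\in I\},\qquad Z:=\{d\in\D\mv\nabla Pd\in T\}.\]

\begin{definition}[H-stationarity]\label{DefH}
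The feasible point $\zb$ is {\em homotopy (H-) stationary} for (MPEC) if the mapping
\[\nu:\D\setminus Z\to S^{m-1},\qquad\nu(d):=\frac{\Psi(d)}{\norm{\Psi(d)}},\]
is null-homotopic.
\end{definition}

The definition does not depend on the admissible number $r$, because $Z$ is independent of $r$ and $\Psi$ depends continuously on it. So it involves only the values and first derivatives of the data and of $g$, and the second derivatives of $g$. If $Z=\emptyset$, then $\zb$ is H-stationary because $\D$ is convex.

\begin{definition}[Tangent data]
Data $\tilde F,\tilde G,\tilde\phi,\tilde\psi$ satisfying Assumption \ref{Ass1}(i) are {\em tangent} to $F,G,\phi,\psi$ if they have the same values and the same first derivatives at $\zb$. The set $\Gamma$ is kept unchanged.
\end{definition}

The first lemma shows that at an H-stationary point the linearized constraint can be made unsolvable in $\D$ by arbitrarily small continuous perturbations.

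\begin{lemma}\label{LemPush}
Let $\zb$ be H-stationary.
\begin{enumerate}
\item[(i)] For every continuous $\omega:\D\to(0,\infty)$ there is a continuous $\Theta:\D\to\R^m$ with $\norm\Theta\geq\omega$ and $\norm{\Theta-\Psi}\leq2\omega$ on $\D$.
\item[(ii)] For every $\eps>0$ there is a continuous $e:\D\to\eps\B\subset\R^{2m}$ with $\nabla Pd+e(d)\notin T$ for all $d\in\D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H:(\D\setminus Z)\times[0,1]\to S^{m-1}$ be continuous with $H(\cdot,0)\equiv\bar w$ and $H(\cdot,1)=\nu$. Put $\tau:=\min\{1,(2\norm\Psi/\omega-1)^+\}$ and
\[\Theta(d):=\begin{cases}\max\{\norm{\Psi(d)},\omega(d)\}\,H(d,\tau(d))&\mbox{if }d\notin Z,\\ \omega(d)\bar w&\mbox{if }d\in Z.\end{cases}\]
On the open set $\{\norm\Psi<\omega/2\}$, which contains $Z$, we have $\Theta=\omega\bar w$. Hence $\Theta$ is continuous. Where $\norm\Psi\geq\omega$ we have $\Theta=\Psi$, and elsewhere $\norm\Theta=\omega>\norm\Psi$. This proves (i).

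For (ii) take a small constant $\omega$ and $e:=(\Theta-\Psi,-(\Theta-\Psi)/r)$. Then $(v,v^*):=\nabla Pd+e(d)$ satisfies $v-J(v+rv^*)=\Theta(d)\neq0$, and Lemma \ref{LemJ} applies.
\end{proof}

The second lemma produces continuously differentiable data when the perturbations can be taken as multiples of one smooth mapping.

\begin{lemma}\label{LemC1}
Let $h:S^{n-1}\to\R^m\times\R^m$ be continuously differentiable. Suppose that there are no sequences $\eps_k\downarrow0$ and $d_k\in S^{n-1}$ with
\begin{equation}\label{EqNoSeq}
d_k\to d\in\D,\qquad\nabla Pd_k+\eps_kh(d_k)\in T\quad\forall k.
\end{equation}
Then there are continuously differentiable tangent data for which $\zb$ is a strict local minimizer. If (MPEC) is in standard form and $h$ takes values in $\{0\}\times\R^m$, then the new problem is in standard form as well.
\end{lemma}
\begin{proof}
We may assume $\zb=0$. Let $C_k:=\{d\in S^{n-1}\mv c_i^Td\leq-1/k,\ i\in I\}$. By the hypothesis and compactness there are numbers $\eps_k\downarrow0$ such that $\nabla Pd+\eps h(d)\notin T$ whenever $d\in C_k$ and $0<\eps\leq\eps_k$. The compact set
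\[E_k:=\{\nabla Pd+\eps h(d)\mv d\in C_k,\ \eps_{k+1}\leq\eps\leq\eps_k\}\]
does not meet the tangent cone $T$. So there is $t_k>0$ such that $P(0)+tE_k$ does not meet $\Gr\widehat N_\Gamma$ for $0<t\leq t_k$. We may assume $t_{k+1}\leq t_k/2$.

Choose nondecreasing continuously differentiable functions $\alpha,\beta$ on $(0,\infty)$ with $\alpha(t_k)=\eps_k$ and $\beta(t_k)=2/k$. We take them constant on $[t_{k+1},t_k/2]$ and interpolate on $[t_k/2,t_k]$ by cubic polynomials with zero slope at both ends. Then $\alpha(t)$, $\beta(t)$, $t\alpha'(t)$ and $t\beta'(t)$ tend to zero as $t\downarrow0$. For $z=td$ with $t>0$ and $d\in S^{n-1}$ define
\begin{gather*}
(\tilde\psi(z),-\tilde\phi(z)):=P(0)+\nabla Pz+t\alpha(t)h(d),\\
\tilde F(z):=F(0)+\nabla F^Tz+t\beta(t),\qquad\tilde G_i(z):=G_i(0)+\nabla G_i^Tz+t\beta(t).
\end{gather*}
Extended to $z=0$ by continuity, these data are continuously differentiable and tangent to the given ones.

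Suppose that $t\in[t_{k+1},t_k]$, $\tilde F(z)\leq\tilde F(0)$ and $\tilde G(z)\leq0$. Since $\beta(t)\geq1/k$, we have $d\in C_k$. Therefore $(\tilde\psi(z),-\tilde\phi(z))\in P(0)+tE_k$, and $z$ is infeasible. The last assertion is clear from the formula for $\tilde\psi$.
\end{proof}

\section{The sharpest optimality condition for (MPEC)}
\subsection{The general case}
We can now state the main result.

\begin{theorem}\label{ThMain}
Let $\zb$ be a feasible point of (MPEC) at which Assumption \ref{Ass1} holds.
\begin{enumerate}
\item[(i)] If $\zb$ is a local minimizer, then it is H-stationary.
\item[(ii)] If $\zb$ is H-stationary, then there are tangent data for which $\zb$ is a strict local minimizer. They can be chosen differentiable on a neighborhood of $\zb$ and of class $C^\infty$ away from $\zb$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $\zb=0$. Fix $r$ so small that Proposition \ref{PropProj} applies.

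(i) We may suppose $\D\setminus Z\neq\emptyset$. By Lemma \ref{LemModel} this set has a compact deformation retract $Y$. Then $C:=\co Y$ is a compact subset of $\D$. For all small $t>0$ and all $d\in C$ we have $F(td)<F(0)$ and $G(td)<0$. By local optimality, $td$ must violate the equilibrium constraint. Thus $R_t(d):=R(td)/t$ is continuous and has no zero on the convex set $C$, and so $R_t/\norm{R_t}$ is null-homotopic.

By \eqref{EqExpansion}, $R_t$ converges to $\Psi$ uniformly on $C$. For small $t$ we therefore have $\norm{R_t-\Psi}<\norm\Psi$ on $Y$, so that $\nu$ and $R_t/\norm{R_t}$ are homotopic on $Y$. Hence $\nu$ is null-homotopic on $Y$. Since $Y$ is a deformation retract, $\nu$ is null-homotopic on $\D\setminus Z$.

(ii) Let $\phi_0$ and $\psi_0$ be the affine mappings with the same values and derivatives at $0$ as $\phi$ and $\psi$. Their residual $R_0$ is continuous on an open ball $V$ around $0$, and $R_0(z)=\Psi(z)+o(\norm z)$. Put
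\[\tilde F(z):=F(0)+\nabla F^Tz+\norm z^2,\qquad\tilde G_i(z):=G_i(0)+\nabla G_i^Tz+\norm z^2.\]
Every $z\neq0$ with $\tilde F(z)\leq\tilde F(0)$ and $\tilde G(z)\leq0$ belongs to
\[C:=\{z\neq0\mv c_i^Tz\leq-\norm z^2,\ i\in I\}\subseteq\D.\]
It remains to modify $\phi_0$ and $\psi_0$ so that the equilibrium constraint has no solution in $C$ near $0$.

Let $\Theta$ be given by Lemma \ref{LemPush}(i) with $\omega(z)=2\norm z^2$. The function
\[\chi(z):=\min\Big\{1,\Big(2\min_{i\in I}\frac{-c_i^Tz}{\norm z^2}-1\Big)^+\Big\}\]
is continuous on $\R^n\setminus\{0\}$. It equals $1$ on $C$ and vanishes near every nonzero point outside $\D$. Hence $\chi\cdot(\Theta-R_0)$, extended by zero outside $\D$, is continuous on $V\setminus\{0\}$. Using a smooth partition of unity we find a $C^\infty$ mapping $e:V\setminus\{0\}\to\R^m$ whose distance from it at each point $z$ is at most $\norm z^2$. Put $e(0):=0$. Then
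\[\norm{e(z)}\leq5\norm z^2+\norm{\Psi(z)-R_0(z)}=o(\norm z),\]
so $e$ is differentiable at $0$ with derivative zero. Define
\[\tilde\psi:=\psi_0+e,\qquad\tilde\phi:=\phi_0+e/r.\]
Since $\tilde\psi-r\tilde\phi=\psi_0-r\phi_0$, the residual of the new data is $R_0+e$. For $z\in C\cap V$ its norm is at least $\norm{\Theta(z)}-\norm z^2\geq\norm z^2>0$. By \eqref{EqProjChar}, no point of $C$ near $0$ is feasible.
\end{proof}

By a {\em first-order condition} we mean any property of the set $\Gamma$ and of the values and first derivatives of the data at $\zb$. We call it {\em necessary} if it holds at every local minimizer of every problem (MPEC) satisfying Assumption \ref{Ass1}. Such a property cannot distinguish between tangent data, and so Theorem \ref{ThMain} has the following consequence.

\begin{corollary}\label{CorSharpest}
H-stationarity is a necessary first-order condition, and it implies every other necessary first-order condition.
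\end{corollary}

\begin{theorem}\label{ThDecide}
There is an algorithm which decides H-stationarity. Its input consists of the active index sets of $g$ and $G$, the vector $\yba$, the first derivatives of $F,G,\phi,\psi,g$ and the second derivatives of $g$, all with rational entries.
\end{theorem}
\begin{proof}
Compute $\E$ and a rational admissible $r$. By \eqref{EqJ} and \eqref{EqPsi}, the graph of $\Psi$ is described by a first-order formula over $\mathbb Q$. Lemma \ref{LemModel} yields a simplicial mapping $f:X\to\Diamond$ which is null-homotopic if and only if $\nu$ is. If $X$ is empty there is nothing to decide. For $m=1$ we check whether $f$ is constant. For $m=2$ we check whether $f$ has winding number zero along each member of a cycle basis of the 1-skeleton of $X$. For $m\geq3$ the complex $\Diamond$ is simply connected, and Theorem \ref{ThFV} applies to $f$ and a constant mapping.
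\end{proof}

\begin{remark}
The proofs of Lemma \ref{LemPush}(i) and Theorem \ref{ThMain} use only the conclusions of Proposition \ref{PropProj} and the fact that $J$ is semialgebraic. These hold for every closed convex semialgebraic set $\Gamma$, with $J$ the directional derivative of $\Pi_\Gamma$ at $\bar s$, because a Lipschitz continuous semialgebraic mapping is directionally differentiable. For such sets Theorem \ref{ThMain} needs no constraint qualification at all. This covers second-order cone and semidefinite complementarity constraints.
\end{remark}

\subsection{Monotone lower level problems}
In this subsection (MPEC) is in standard form. We write $d=(u,v)$ and put
\[A:=\nabla_x\phi,\qquad B:=\nabla_y\phi,\qquad M(v):=Bv+T(v).\]
The linearized equilibrium constraint becomes $0\in Au+M(v)$. The mapping $M$ is monotone if $\Gamma$ is convex and $\phi(\bar x,\cdot)$ is monotone. Indeed, $B$ is then positive semidefinite, and $J$ inherits firm nonexpansiveness from $\Pi_\Gamma$, which means that $T$ is monotone.

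\begin{theorem}\label{ThMonotone}
Let (MPEC) be in standard form. Assume that $M$ is monotone and that $\nabla_yG_i=0$ for all active $i$. Then the following statements are equivalent.
\begin{enumerate}
\item[(a)] The point $\zb$ is H-stationary.
\item[(b)] At least one of the following two conditions holds.
\begin{enumerate}
\item[(b1)] There is $w\neq0$ with $A^Tw=0$ and $0\in M(w)$.
\item[(b2)] For every $(u,v)\in Z$ there is $w$ with
\[A^Tw=0,\qquad0\in Au+M(v+w),\qquad\nabla F^T(u,v+w)\geq0.\]
\end{enumerate}
\item[(c)] There are continuously differentiable tangent data in standard form for which $\zb$ is a strict local minimizer.
\end{enumerate}
\end{theorem}
\noindent Condition (b2) says that, whenever a linearized response of the lower level gives descent, there is a second response to the same $u$ which does not, and which differs from the first by an element of $\ker A^T$.

\begin{proof}
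Theorem \ref{ThMain}(i) gives (c)$\Rightarrow$(a).

{\bf Step 1.} Suppose that (b1) fails. For $\xi\in\R^{n-m}$ put $\Psi_\xi(v):=\Psi(\xi+A^Tv,v)$, and let
\[\Sigma(\xi):=\Psi_\xi^{-1}(0)=\{v\mv-A(\xi+A^Tv)\in M(v)\}.\]
For $v,v'\in\Sigma(\xi)$, monotonicity gives $-\norm{A^T(v-v')}^2\geq0$. Thus $A^Tv$ is constant on $\Sigma(\xi)$. Since $0\in\Sigma(0)$ and (b1) fails, it follows that $\Sigma(0)=\{0\}$. By homogeneity and Lipschitz continuity there are $c,c'>0$ with
\begin{equation}\label{EqCoercive}
\norm{\Psi_\xi(v)}\geq c\norm v-c'\norm\xi\quad\forall\xi,v.
\end{equation}

We claim that $\Psi_\xi$ has degree one on large balls. By \eqref{EqCoercive} it suffices to treat $\xi=0$. With $B':=B+AA^T$, consider the homotopy
\[v\mapsto v-J\big(\tau(v-rB'v)\big),\qquad\tau\in[0,1],\]
from the identity to $\Psi_0$. At a zero $v$ there is $v^*\in T(v)$ with $v+rv^*=\tau(v-rB'v)$. Taking the inner product with $v$ gives
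\[0=(1-\tau)\skalp{v+rv^*,v}+\tau r\skalp{B'v+v^*,v}.\]
The first inner product is at least $\frac12\norm v^2$ by \eqref{EqHypo}, and the second is nonnegative by monotonicity. Hence $v=0$ if $\tau<1$. For $\tau=1$ we have $v\in\Sigma(0)=\{0\}$. This proves the claim. In particular, $\Sigma(\xi)$ is nonempty and compact.

{\bf Step 2: (a)$\Rightarrow$(b).} Suppose that (b1) fails and that (b2) fails at $(u,v)\in Z$. Put $\xi:=u-A^Tv$. For every $v'\in\Sigma(\xi)$ we have $A^T(v'-v)=0$ and $0\in Au+M(v')$, and hence $\nabla F^T(u,v')<0$. Since $\nabla_yG_i=0$, it follows that $(u,v')\in\D$. The affine mapping $v'\mapsto(\xi+A^Tv',v')$ therefore sends some compact convex neighborhood $V$ of $\Sigma(\xi)$ into $\D$. It sends the boundary of $V$ into $\D\setminus Z$. By Step 1, $\Psi_\xi$ has degree one on $V$, so $\nu$ is not null-homotopic.

{\bf Step 3: (b)$\Rightarrow$(c).} We apply Lemma \ref{LemC1} with a constant mapping $h=(0,b)$. The inclusion in \eqref{EqNoSeq} then reads
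\begin{equation}\label{EqTilt}
-Au_k+\eps_kb\in M(v_k).
\end{equation}
If (b1) holds, take $b:=w$. For $v^*\in M(v)$ and $t>0$, monotonicity and $0\in M(tw)$ give $\skalp{v^*,v-tw}\geq0$. Letting $t\to\infty$ we obtain $\skalp{v^*,w}\leq0$. But $\skalp{-Au_k+\eps_kw,w}>0$, so \eqref{EqTilt} is impossible.

Now suppose that (b1) fails and (b2) holds, and take $b:=\nabla_yF$. Assume that \eqref{EqTilt} holds with $\eps_k\downarrow0$ and $(u_k,v_k)\to d\in\D$. Put $\xi_k:=u_k-A^Tv_k$, let $v_k'$ maximize $b^Tv$ over $\Sigma(\xi_k)$, and put $u_k':=\xi_k+A^Tv_k'$. Then $-Au_k'\in M(v_k')$ and $u_k-u_k'=A^T(v_k-v_k')$. Monotonicity yields
\[\eps_kb^T(v_k-v_k')\geq\norm{u_k-u_k'}^2.\]
The sequence $v_k'$ is bounded by \eqref{EqCoercive}. Hence $u_k-u_k'\to0$ and $b^Tv_k'\leq b^Tv_k$. Consequently $(u_k',v_k')$ belongs to $\D$, and thus to $Z$, for large $k$. The vector $w$ provided by (b2) at this point satisfies $v_k'+w\in\Sigma(\xi_k)$ and $b^Tw>0$. This contradicts the choice of $v_k'$.
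\end{proof}

\begin{example}\label{ExMain}
We use the set $\Gamma$ of \cite[Example 1]{GfrYe20},
\[\Gamma=\{y\in\R^3\mv y_3+\tfrac12y_1^2\leq0,\ y_3+\tfrac12y_2^2\leq0\}.\]
For parameters $\alpha,\beta\in\R$ consider, at the origin, the problem
\[\min_{x\in\R,\,y\in\R^3}\ \alpha x+\beta y_2\quad\mbox{s.t.}\quad0\in(-x,0,-1)+\widehat N_\Gamma(y).\]
Here $\Lambda=\{\lambda\in\R^2_+\mv\lambda_1+\lambda_2=1\}$, $K=\R^2\times\{0\}$ and $\theta(v)=\frac12\max\{v_1^2,v_2^2\}$. The solutions of $0\in Au+M(v)$ are $v=(u,v_2,0)$ with $|v_2|\leq|u|$. Thus (b1) fails, and Theorem \ref{ThMonotone} shows that the origin is H-stationary if and only if
\[|\beta|\geq|\alpha|.\]
If $|\beta|<|\alpha|$, no choice of higher order terms makes the origin a local minimizer. If $|\beta|\geq|\alpha|$ and $\beta\neq0$, replace the second component of $\phi$ by $-{\rm sign}(\beta)x^2$. On the feasible set we then have $y_2={\rm sign}(\beta)(|x|+x^2)$, and the origin is a strict minimizer.

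The classical conditions do not locate this threshold. The linearized problem has no descent direction only if $\alpha=\beta=0$. On the other hand, the vectors $(0,\pm e_2)\in\R^3\times\R^3$ lie in $\ker\nabla P^T$. For every $d\neq0$ with $\nabla Pd\in T$, one of them belongs to $\widehat N_T(\nabla Pd)$, because the coordinate $v_2^*$ vanishes at $\nabla Pd$ and does not change sign on $T$ nearby. So the Fritz John forms of M-stationarity, including the directional and linearized ones, hold for all $\alpha$ and $\beta$.
\end{example}

\subsection{Constraints of rank deficiency at most one}
We return to the general problem (MPEC). If $\rank\nabla P=2m-1$, let $\pi$ be a unit vector spanning $\ker\nabla P^T$, and put
\[T_\pm:=\{\zeta\in T\mv\pm\pi^T\zeta>0\},\qquad Z_\pm:=\{d\in Z\mv\nabla Pd\in\cl T_\pm\}.\]

\begin{theorem}\label{ThRank}
Assume that $\rank\nabla P\geq2m-1$. Then the following statements are equivalent.
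\begin{enumerate}
\item[(a)] The point $\zb$ is H-stationary.
\item[(b)] Either $Z=\emptyset$, or $\rank\nabla P=2m-1$ and no connected component of $Z$ meets both $Z_+$ and $Z_-$.
\item[(c)] There are continuously differentiable tangent data, in standard form if (MPEC) is, for which $\zb$ is a strict local minimizer.
\end{enumerate}
\end{theorem}
\begin{proof}
Again (c)$\Rightarrow$(a) follows from Theorem \ref{ThMain}(i).

(a)$\Rightarrow$(b). Let $L$ be the range of $\nabla P$, let $W$ be the Moore-Penrose inverse of $\nabla P$, and let $e$ be as in Lemma \ref{LemPush}(ii) with $\eps$ small. Suppose first that $L=\R^{2m}$ and $\db\in Z$. The mapping $\xi\mapsto-e(\db+W\xi)$ has a fixed point $\xi\in\eps\B$. Then $d:=\db+W\xi$ satisfies $\nabla Pd+e(d)=\nabla P\db\in T$, a contradiction.

Now let $L=\pi^\perp$, and suppose that $d_-\in Z_-$ and $d_+\in Z_+$ are joined by a path in $Z$. Since $T$ is homeomorphic to $\R^m$, the point $\nabla Pd_\pm$ can be joined to a point of $T_\pm$ by a path $\zeta$ in $T$ of arbitrarily small diameter. We lift this short path to $\D$ as $d_\pm+W(\zeta-\nabla Pd_\pm)$. By concatenation we obtain continuous mappings $\gamma:[0,1]\to\D$ and $\alpha:[0,1]\to\R$ with
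\[\nabla P\gamma(t)+\alpha(t)\pi\in T\quad\forall t,\qquad\alpha(0)<0<\alpha(1).\]
Choose $\eps<\min\{-\alpha(0),\alpha(1)\}$ so small that $d:=\gamma(t)+W\xi$ lies in $\D$ for all $(t,\xi)\in[0,1]\times(L\cap\eps\B)$. The mapping
\[(t,\xi)\mapsto\Big(\Pi_{[0,1]}\big(t-\alpha(t)+\pi^Te(d)\big),\ -\Pi_Le(d)\Big)\]
has a fixed point in this set. By the choice of $\eps$ it satisfies $0<t<1$, and hence $\alpha(t)=\pi^Te(d)$. Thus $\nabla Pd+e(d)=\nabla P\gamma(t)+\alpha(t)\pi\in T$, which is again a contradiction.

(b)$\Rightarrow$(c). If $Z=\emptyset$, apply Lemma \ref{LemC1} with $h=0$. Otherwise let $Y_+$ be the union of the components of $Z$ which miss $Z_+$, and put $Y_-:=Z\setminus Y_+$. Then $Y_-$ misses $Z_-$. Since $Z$ has finitely many components, $Y_+$ and $Y_-$ are relatively closed in $\D$, and so they have disjoint open neighborhoods. Every open subset of the sphere is the positivity set of a nonnegative smooth function. Hence there is a smooth $\chi:S^{n-1}\to\R$ with $\pm\chi>0$ on $Y_\pm\cap S^{n-1}$.

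Choose $\zeta_0$ with $\pi^T\zeta_0=1$ and put $h:=\chi\zeta_0$. In standard form $\nabla\psi$ is surjective, so the second block of $\pi$ is nonzero and we can take $\zeta_0\in\{0\}\times\R^m$. Suppose that \eqref{EqNoSeq} holds. Then $d\in Z$. If $d\in Y_\pm$, the points in \eqref{EqNoSeq} belong to $T_\pm$ for large $k$, and so $d\in Z_\pm$. This is impossible, and Lemma \ref{LemC1} applies.
\end{proof}

\begin{remark}
Suppose that $T$ is a finite union of convex polyhedra. Then a point $d\in Z$ lies outside $Z_\pm$ exactly when $\pm\pi\in\widehat N_T(\nabla Pd)$. These regular normals to the tangent cone are the multipliers used in \cite{Gfr19,GfrYe20}. Condition (b) requires that one and the same nonzero abnormal multiplier serves for all directions in a connected component of $Z$. Conditions which examine one direction at a time miss this compatibility requirement.
\end{remark}

\section{Comparison with known optimality conditions}
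We call $d$ {\em linearized feasible} if $\nabla Pd\in T$ and $c_i^Td\leq0$ for all $i\in I\setminus\{0\}$. The point $\zb$ is (linearized) {\em B-stationary} if $\nabla F^Td\geq0$ for all such $d$. In that case $Z=\emptyset$, and $\zb$ is H-stationary.

The converse holds under the constraint qualification of Gfrerer and Ye. The hypotheses of the next theorem are those of \cite[Theorem 5]{GfrYe17}, see also \cite[Theorem 4]{GfrYe20}, in the case when MSCQ for $G(z)\leq0$ is ensured by the Mangasarian-Fromovitz condition.

\begin{theorem}\label{ThGY}
Let (MPEC) be in standard form, with $A=\nabla_x\phi$ and $B=\nabla_y\phi$. Assume that some $u_0$ satisfies $\nabla_xG_i^Tu_0<0$ for all active $i$. Assume further that there are no linearized feasible $d=(u,v)\neq0$, $\lambda\in\E(v)$, $\eta\in N_{\R^p_-}(G(\zb))$ and $w\neq0$ such that
\begin{gather*}
\eta^T\nabla G\,d=0,\qquad A^Tw=\nabla_xG^T\eta,\qquad\nabla g_i^Tw=0\ \mbox{ whenever }\lambda_i>0,\\
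w^T(B+Q_\lambda)w-\eta^T\nabla_yG\,w\leq0.
\end{gather*}
Then $\zb$ is H-stationary if and only if it is B-stationary.
\end{theorem}
\begin{proof}
Let $\db=(\bar u,\vb)$ be linearized feasible with $\nabla F^T\db<0$. We construct $\gamma:S^{m-1}\to\D\setminus Z$ such that $\nu\circ\gamma$ is homotopic to the identity; then $\nu$ is not null-homotopic. Put
\[\bar I:=\{i\in I\mv c_i^T\db=0\},\qquad\vb^*:=-\nabla\phi\,\db,\qquad\mu(w):=\min_{\lambda\in\E(\vb)}w^TQ_\lambda w.\]

{\bf Step 1.} We show that there is a continuous mapping $w\mapsto u(w)$ on $S^{m-1}$ with
\begin{equation}\label{EqSelection}
c_i^T(u(w),w)<0\ \ (i\in\bar I),\qquad w^T(Au(w)+Bw)+\mu(w)>0\ \mbox{ if }w\in\Span K.
\end{equation}
Fix a unit vector $w\in\Span K$. It satisfies $\nabla g_i^Tw=0$ whenever $\lambda\in\Lambda$ and $\lambda_i>0$. Thanks to $u_0$, the linear program
\[\max_u\ w^TAu\quad\mbox{s.t.}\quad c_i^T(u,w)\leq0,\ i\in\bar I,\]
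is feasible. By duality, its value is either $+\infty$ or equal to $-\eta^T\nabla_yG\,w$ for some $\eta\geq0$ supported on $\bar I$ with $\nabla_xG^T\eta=A^Tw$. By hypothesis this value exceeds $-w^TBw-\mu(w)$. Adding a small multiple of $u_0$ to a suitable feasible $u$ gives \eqref{EqSelection} at $w$. For $w\notin\Span K$ a large multiple of $u_0$ will do.

In both cases the chosen $u$ also satisfies \eqref{EqSelection} for all nearby $w$. Since the conditions are convex in $u$, a partition of unity yields $u(\cdot)$.

{\bf Step 2.} For small $t>0$, the mapping $\gamma(w):=\db+t(u(w),w)$ takes values in $\D$. It suffices to show that $\Psi(\gamma(w))=-\tau tw$ is impossible for $\tau\geq0$. By \eqref{EqPsi} and Lemma \ref{LemJ}, this equation implies that $(v,v^*)\in T$, where
\[v:=J\big(\vb+tw-r\nabla\phi\,\gamma(w)\big)=\vb+(1+\tau)tw,\qquad v^*:=\vb^*-t\big(Au(w)+Bw+\tfrac\tau rw\big).\]
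Since $v,\vb\in K$, we have $w\in\Span K$. The Lipschitz continuity of $J$ gives $\norm{v-\vb}=O(t)$ uniformly in $w$, so $\E(v)\subseteq\E(\vb)$ if $t$ is small. Dividing \eqref{EqHypo} by $(1+\tau)t^2$ we obtain
\[0\geq w^T(Au(w)+Bw)+\mu(w)+\tau\big(\tfrac1r+\mu(w)\big).\]
Because $r|\mu(w)|\leq\frac12$, this contradicts \eqref{EqSelection}.
\end{proof}

A B-stationary point is a local minimizer for some smooth objective with the same gradient, cf. \cite[Theorem 6.11]{RoWe98}. For continuously differentiable data and under the hypotheses of Theorem \ref{ThGY}, H-stationarity therefore implies the optimality conditions of \cite[Theorem 5]{GfrYe20} whenever the 2-nondegeneracy required there holds.

We turn to (MPCC). For $\db=0$ the next statement is the Fritz John form of M-stationarity \cite{Ye05}. For general $\db$ it is the directional form, cf. \cite{Gfr14}. The proof is related to the topological argument of Harder \cite{Har21}.

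\begin{proposition}\label{PropMPCC}
Let $\Gamma=\R^l_+\times\R^{m-l}$, and let $\zb$ be H-stationary. Then for every linearized feasible $\db$ with $\nabla F^T\db\leq0$ there is a pair $(\pi,\sigma)\neq0$ with
\[\pi\in N_T(\nabla P\db),\qquad\sigma_i\geq0,\ \ \sigma_ic_i^T\db=0\ \ (i\in I),\qquad\nabla P^T\pi+\sum_{i\in I}\sigma_ic_i=0.\]
\end{proposition}
\begin{proof}
Put $\Omega:=T\times\R^I_-$ and $Ed:=(\nabla Pd,(c_i^Td)_{i\in I})$. We must find a nonzero $\mu\in N_\Omega(E\db)\cap\ker E^T$. Near $E\db$ the set $\Omega$ coincides with $E\db+C$, where $C$ is the product of a closed convex cone and of copies of the angle $(\R_+\times\{0\})\cup(\{0\}\times\R_-)$.

Define a continuous, positively homogeneous mapping $f$ with values in $C$ as follows. On the convex factor it is the metric projection, and on each angle it is
\[f(\alpha,\beta):=\big(\alpha^+,-\min\{\alpha^-,\beta^-\}\big).\]
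On an angle, the inner product of $f(\alpha,\beta)$ with $(\alpha,\beta)$ is nonnegative. It vanishes only if $\alpha=0$, or if $\alpha\leq0\leq\beta$. Hence $\mu^Tf(\mu)\geq0$ for all $\mu$, with equality only if $\mu\in N_C(0)=N_\Omega(E\db)$.

If the assertion is false, then $\Xi(\mu):=f(\mu)+EE^T\mu$ satisfies $\mu^T\Xi(\mu)\geq c\norm\mu^2$ for some $c>0$. Fix $\rho>0$ with $E\db+f(\rho\B)\subseteq\Omega$. Restrict the mapping $e$ of Lemma \ref{LemPush}(ii) to $\{d\mv c_i^Td\leq-\eps,\ i\in I\}$, and extend it to a continuous mapping $\R^n\to\eps\B$. Then $\hat e(d):=(e(d),\eps,\ldots,\eps)$ satisfies $Ed+\hat e(d)\notin\Omega$ for all $d\in\R^n$.

For small $\eps$, the mapping $\mu\mapsto\Xi(\mu)-\hat e(\db-E^T\mu)$ points outward on the boundary of $\rho\B$, so it has a zero $\mu\in\rho\B$. With $d:=\db-E^T\mu$ we get $Ed+\hat e(d)=E\db+f(\mu)\in\Omega$, a contradiction.
\end{proof}

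For $l=0$, that is, for nonlinear programs, H-stationarity is exactly the Fritz John condition. One implication is Proposition \ref{PropMPCC}. Conversely, the Fritz John condition implies that $Z=\emptyset$ or that $\nabla\phi$ is not surjective, and in the latter case $\nu$ omits a point of the sphere. Complementarity constraints change the situation completely.

\begin{theorem}\label{ThPSPACE}
For (MPCC) with rational derivatives and $\rank\nabla P=2m-1$, deciding H-stationarity is PSPACE-complete.
\end{theorem}
\begin{proof}
We use Theorem \ref{ThRank}(b). The cone $T$ is the union of convex polyhedral cones $T^j$, one for each choice of a side of the biactive complementarity constraints. The sets $Z^j:=\{d\in\D\mv\nabla Pd\in T^j\}$ are convex and closed in $Z$. So the components of $Z$ correspond to those of the intersection graph of the nonempty $Z^j$. By convexity, $Z_\pm$ is the union of those $Z^j$ for which $T^j$ meets $T_\pm$. Each of these intersection properties can be tested by linear programming. A path from $Z_-$ to $Z_+$ can thus be guessed step by step in polynomial space, and Savitch's theorem gives membership in PSPACE.

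For hardness we use the following problem, which is PSPACE-complete by \cite{GKMP09}. Given a 3-CNF formula in $X_1,\ldots,X_N$ and satisfying assignments $s_+$ and $s_-$, decide whether they are connected by a sequence of satisfying assignments in which one variable changes at a time. We may delete the clauses that contain a variable together with its negation.

Consider, at the origin, the complementarity constraints
\[0\leq y_j\perp x_j\geq0\ \ (j=1,\ldots,N),\qquad0\leq y_+\perp x_0\geq0,\qquad0\leq y_-\perp x_0\geq0,\]
with objective $F:=-y_+-y_-$. For a literal $\ell$ put $[\ell]:=y_j$ if $\ell=X_j$, and $[\ell]:=x_j$ if $\ell=\neg X_j$. The inequality constraints are
\[\sum_{\ell\in\mathsf c}[\ell]\geq0\ \mbox{ for every clause }\mathsf c,\qquad y_\pm+[\ell]\geq0\ \mbox{ for every literal $\ell$ true under }s_\pm.\]
Here $m=N+2$, $\rank\nabla P=2m-1$, and $\pi^T(y,y^*)=(y_-^*-y_+^*)/\sqrt2$. On $Z$ these inequality constraints hold strictly and $y_++y_->0$, so $x_0=0$.

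For a satisfying assignment $s$, let $Z(s)$ consist of the points of $Z$ with $[\ell]=0$ for all literals false under $s$. These sets are convex, nonempty and closed in $Z$. They cover $Z$: given a point of $Z$, declare $X_j$ true exactly when $y_j>0$. Moreover, $Z(s)$ meets $Z(s')$ if and only if every clause contains a literal that is true under both $s$ and $s'$. This holds if $s$ and $s'$ differ in one variable. When it holds, every assignment which agrees with $s$ and $s'$ where these agree is satisfying, so $s$ and $s'$ are connected. Hence the components of $Z$ correspond to the connected classes of satisfying assignments.

Finally, $Z_\pm=\{d\in Z\mv y_\pm=0\}$. This set is nonempty, and by the second group of inequalities it is contained in $Z(s_\pm)$. Therefore the origin is H-stationary if and only if $s_+$ and $s_-$ are not connected. Since PSPACE is closed under complements, the proof is complete.
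\end{proof}

The customary conditions for (MPCC), such as B-stationarity and the ordinary, directional and piecewise forms of M-stationarity, consist of a fixed number of quantifiers over index sets followed by solvability tests for linear systems. They belong to the polynomial hierarchy, and so do their Boolean combinations. By Theorems \ref{ThRank} and \ref{ThPSPACE}, no condition of this kind can be the sharpest one unless PSPACE equals the polynomial hierarchy. This is true for differentiable and for continuously differentiable data.

In Theorems \ref{ThMonotone} and \ref{ThGY} the failure of H-stationarity was detected by a degree. Our last example shows that this is not always possible.

\begin{example}
Let $\vartheta:\R^4\to\R^3$ be the cone over a simplicial approximation of the Hopf mapping $S^3\to S^2$. It is piecewise linear and vanishes only at the origin. Piecewise linear functions are built from linear ones by maxima and minima \cite[Proposition 2.2.2]{Sch12}. So there are linear mappings $\ell_1,\ldots,\ell_l$ and $L$ such that $\vartheta(x)=L(x,y)$ when $y$ is computed recursively from $y_j=\ell_j(x,y_1,\ldots,y_{j-1})^+$. Consider, at the origin, the problem
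\[\min_{t,x,y}\ -t\quad\mbox{s.t.}\quad0\leq y_j\perp y_j-\ell_j\geq0\ \ (j=1,\ldots,l),\qquad L(x,y)=0.\]
Here $m=l+3$ and $\D=\{t>0\}$. With $r=1$ we have $\Psi=(y',L(x,y))$, where $y_j':=y_j-\ell_j^+$. The mapping $(x,y)\mapsto(x,y')$ is a homeomorphism; write $y=y(x,y')$ for its inverse. The mappings $\big(y',L(x,y(x,\tau y'))\big)$, $\tau\in[0,1]$, all have the same zeros and join $(y',\vartheta(x))$ to $\Psi$.

Thus $\D\setminus Z$ is homotopy equivalent to $S^m$, and $\nu$ is an iterated suspension of the Hopf mapping. It is not null-homotopic, cf. \cite[Corollary 4J.4]{Hat02}. By Theorem \ref{ThMain}, no tangent data have a local minimizer at the origin. Yet every continuous $\gamma:S^{m-1}\to\D\setminus Z$ is homotopic to a constant, so $\nu\circ\gamma$ always has degree zero.
\end{example}

\end{document}
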